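# Sharp Error Rates for LTI Koopman Predictors with Nonlinear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear control systems rarely admit an exact linear time-invariant (LTI) Koopman representation. We determine how accurately they can be predicted by LTI lifted dynamics with arbitrary encoder and decoder. We consider smooth control-affine systems with $n$ states, bounded trajectories, and measurable inputs in a compact convex neighborhood of the origin. Let $\nu$ be the first level at which the vector fields $\operatorname{ad}_f^j g_a$ fail to commute. If $\nu$ is finite, then $\nu\le 2n$, and the least worst-case error with $N$ lifted states on a finite horizon has exact order $N^{-\nu}$. Re-lifting the prediction with period $\Delta\le1$ changes the order to $(\Delta/N)^\nu$. On a bounded forward invariant domain, long horizons are governed by the maximal Lyapunov exponent $\Lambda$. If $\Lambda<0$, the same rates hold for all time. If $\Lambda>0$ and a bracket rank condition holds on a compact absorbing set, then, without re-lifting, a small fixed accuracy up to time $T$ takes $\exp(\Lambda T/\nu+o(T))$ lifted states, and no dimension achieves it for all time.

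## I. Introduction

Lifted linear models are a standard tool of data-driven control [2]. An encoder maps the state to $N$ observables, these are propagated by $\dot z=Az+Bu$, and a decoder returns a predicted state. The basic design question is how the attainable error depends on $N$.

The case of zero error has received much attention [3]. Heeg and Worthmann [1] show that a directionally excitable system is affine linear if it has an exact LTI representation containing the coordinate maps. Shang et al. [4] characterize such representations in discrete time. Deka [5] allows smooth nonlinear state recovery and obtains commutation conditions that go back to Krener [6]. For inexact models, [1] gives upper estimates of the bias, which suggest that additional observables cannot remove it.

Learned Koopman models, however, often use nonlinear decoders and are trained on multi-step predictions [8], [9]. Some also re-lift their predictions periodically [10], [11]. The results above do not bound the error of such models. Indeed, LTI dynamics followed by a static nonlinearity approximate every time-invariant operator with fading memory, as Boyd and Chua showed [12]. Upper error bounds exist for related reservoir systems [13], and Lie algebras have been used to study the role of depth in sequence models [14]. To our knowledge, the optimal error for a given control system was not known.

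In this paper, we determine its order for smooth control-affine systems with bounded inputs and trajectories. It is set by an integer $\nu$ that is computed from Lie brackets. For finite $\nu$, we prove the following.

- On a finite horizon, the optimal error has order $N^{-\nu}$, and order $(\Delta/N)^\nu$ with re-lifting period $\Delta\le1$. The lower bound holds for every encoder, decoder, and pair $(A,B)$. The upper bound is attained by a fixed bank of stable first-order filters.
- Always $\nu\le2n$. Thus, an error $o(N^{-2n})$ already forces the system to be affine linear in suitable coordinates, near every point satisfying a Kalman-type rank condition. This is a counterpart of [1, Thm. 1] that requires neither exactness nor coordinate maps.
- On a bounded forward invariant domain, the rate is uniform in time if the maximal Lyapunov exponent $\Lambda$ is negative. If $\Lambda>0$ and a bracket rank condition holds on a compact absorbing set, the dimension needed without re-lifting grows exponentially in the horizon, at the exact rate $\Lambda/\nu$.

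Several ingredients have a history. Non-commutativity is a known source of order barriers for stochastic differential equations [15], and numerical schemes based on iterated integrals of the input appear in [16]. Our oscillating test inputs are of the type used for quadratic obstructions to controllability [17]. The extreme-point argument comes from the theory of $n$-widths [18].

Section II defines the predictors and the integer $\nu$. Sections III and IV treat the dependence on the dimension and on the horizon, respectively. The main proofs are in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_i$ is the $i$-th unit vector. The Lie bracket is $[p,q]=\operatorname{ad}_pq=Dq\,p-Dp\,q$. The positive constants $c,C$ may change from line to line. They do not depend on $N$, $\Delta$, the predictor, the initial state, or the input.

## II. Problem Setting

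We consider the system
$$\dot x=f(x)+G(x)u=f(x)+\sum_{a=1}^m g_a(x)u_a \tag{1}$$
on a horizon $T\in(0,\infty]$. Its solution is denoted by $x(t;x^0,u)$. Along a given trajectory, $\Phi(t,s)$ is the transition matrix of the variational equation. An input is *admissible* if it is measurable with values in $U$.

**Assumption 1.** The fields $f,g_1,\dots,g_m$ belong to $\mathcal C^\infty(\mathbb R^n,\mathbb R^n)$. The set $U\subset\mathbb R^m$ is compact and convex with $0$ in its interior. The set $X\subset\mathbb R^n$ of initial states is nonempty, bounded, and open. All admissible trajectories from $X$ exist on $[0,T)$, and the set $\mathcal R$ of states they visit is bounded.

This assumption is in force throughout. The set $\mathcal R$ is open, being a union of diffeomorphic images of $X$.

**Definition 1 (LTI predictor).** An LTI predictor of dimension $N$ consists of matrices $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$ and arbitrary maps $\psi:\mathbb R^n\to\mathbb R^N$, $\pi:\mathbb R^N\to\mathbb R^n$. Its prediction $\hat x$ is given by
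$$\dot z=Az+Bu,\qquad z(0)=\psi(x^0),\qquad \hat x=\pi(z).$$
With *re-lifting period* $\Delta<\infty$, the lifted state is reset to $\psi(\hat x(k\Delta))$ immediately after each time $k\Delta$, $k\ge1$. The intervals between resets are called *stages*. The value $\Delta=\infty$ means that there are no resets.

The optimal error is
$$E_N(T,\Delta):=\inf_{A,B,\psi,\pi}\ \sup_{x^0\in X,\ u\text{ admissible},\ 0\le t<T}\|x(t;x^0,u)-\hat x(t)\|,$$
and $E_N(T):=E_N(T,\infty)$. It is nonincreasing in $N$, since unused states can be added.

We do not require $z(t)=\psi(x(t))$. Without inputs, $n+1$ lifted states would therefore be exact: one serves as a clock and the others store $x^0$. All lower bounds below are caused by the input.

**Definition 2 (Commutation index).** Let $g_a^j:=\operatorname{ad}_f^jg_a$. The commutation index $\nu$ is the smallest $k\ge1$ such that some bracket $[g_b,g_a^{k-1}]$ does not vanish identically on $\mathcal R$. If there is no such $k$, then $\nu=\infty$. For $\nu<\infty$, we set $\beta_{ba}:=[g_b,g_a^{\nu-1}]$.

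The index is invariant under changes of coordinates. For real-analytic fields, it does not depend on $X$, $U$, or $T$. The next proposition collects algebraic facts of a kind familiar from linearization theory [7, Ch. 5].

**Proposition 1.** *The following hold on $\mathcal R$.*

1. *$[g_b^i,g_a^j]=0$ if $i+j<\nu-1$, and $[g_b^i,g_a^j]=(-1)^i\beta_{ba}$ if $i+j=\nu-1$. In particular, $\beta_{ab}=(-1)^\nu\beta_{ba}$.*
2. *If all $g_a^j$ with $j<r$ are constant, then $\nu\ge2r$.*
3. *Either $\nu\le2n$ or $\nu=\infty$.*

*Proof.* 1) If $[g_b^i,g_a^j]\equiv0$, then bracketing with $f$ and using the Jacobi identity gives $[g_b^{i+1},g_a^j]=-[g_b^i,g_a^{j+1}]$. The first two claims follow by induction on $i+j$. Taking $i=\nu-1$ gives the third.

2) If $\nu-1\le2r-2$, write $\nu-1=i+j$ with $i,j<r$. Then 1) yields $\beta_{ba}\equiv0$ for all $a,b$, a contradiction.

3) Let $\nu>2n$, so that $[g_b^i,g_a^j]=0$ for $i+j\le2n-1$. Put $\mathcal D_r:=\operatorname{span}\{g_a^j: j\le r,\ a\le m\}$. On a dense open subset of $\mathcal R$, the ranks of $\mathcal D_0,\dots,\mathcal D_n$ are locally constant. We work near a point of this subset.

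If $\mathcal D_0=0$, all $g_a^j$ vanish. Otherwise, $\mathcal D_{r+1}=\mathcal D_r$ for some $r\le n-1$. Choose a frame $Y_1,\dots,Y_d$ of $\mathcal D_r$ among the $g_a^j$ with $j\le r$. These fields commute.

Let $\mathcal A$ be the set of sections of $\mathcal D_r$ that commute with every $Y_l$. Their coefficients in the frame are constant along $\mathcal D_r$, so any two elements of $\mathcal A$ commute. Since $2r+1\le2n-1$, the set $\mathcal A$ contains every $g_a$ and every $[f,Y_l]$. For $Y\in\mathcal A$, the field $[f,Y]$ is a section of $\mathcal D_{r+1}=\mathcal D_r$, and
$$[Y_l,[f,Y]]=[f,[Y_l,Y]]-[[f,Y_l],Y]=0.$$
Hence $[f,Y]\in\mathcal A$. Thus all $g_a^j$ lie in $\mathcal A$ and commute. By density, $\nu=\infty$. ∎

## III. On the Optimal Error of LTI Predictors

We now state the main theorem. For finite $\nu$, let $N_0:=n+1+m\nu$.

**Theorem 1.** *Let Assumption 1 hold with $T<\infty$, and let $\nu<\infty$. There are $c,C>0$ such that, for all $N\ge N_0$ and all $\Delta\in(0,\infty]$,*
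$$c\left(\frac{\min\{\Delta,1\}}{N}\right)^{\nu}\le E_N(T,\Delta)\le C\left(\frac{\min\{\Delta,1\}}{N}\right)^{\nu}. \tag{2}$$
*The lower bound holds for all $N\ge1$. If $\nu=\infty$, the upper bound holds with any integer $k\ge1$ in place of $\nu$.*

The mechanism is as follows. Along any trajectory, the impulse response $s\mapsto\Phi(t,s)G(x(s))$ has $\nu$ bounded derivatives, however rough the input is. Sums of $N$ exponentials therefore approximate it to order $N^{-\nu}$. The input itself enters the $\nu$-th derivative, through the fields $\beta_{ba}$. Consequently, an oscillation that is invisible to $N$ linear filters can still displace the state by $cN^{-\nu}$.

**Corollary 1.** *Let Assumption 1 hold with $T<\infty$, and let $\liminf_{N\to\infty}N^{2n}E_N(T)=0$. Then, near every point of $\mathcal R$ at which the $g_a^j$ span $\mathbb R^n$, System (1) is affine linear in suitable smooth coordinates.*

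*Proof.* Theorem 1 and Proposition 1 give $\nu=\infty$. The rest is the classical argument [6], [7]. Choose $n$ independent fields among the $g_a^j$. As they commute, they are the coordinate fields of a chart. Every $g_a^j$ commutes with them and is thus constant in this chart. This applies to $g_a$ and to $[f,\partial_i]=-\partial_if$. ∎

The upper bound does not depend on irregular decoders or on a bad scaling of the lifted state.

**Proposition 2.** *In the setting of Theorem 1 with $\nu<\infty$ and $\Delta=\infty$, the upper bound is attained by predictors with $\psi(x)=(1,x,0)$, a Hurwitz matrix $A$, controllability Gramian at most $I$, and a decoder whose Lipschitz constant does not depend on $N$.*

The lower bound, in turn, survives two common modifications of the model class.

**Proposition 3.** *In the setting of Theorem 1 with $\nu<\infty$ and $\Delta=\infty$, the worst-case error is at least $cN^{-\nu}$ in each of the following cases.*

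1. *The lifted dynamics are $\dot z=A(t)z+b(t,u)$ with $A,b$ measurable and locally bounded. Here $A$, $b$, and $\pi$ may depend on $x^0$.*
2. *Inputs are held constant on sampling intervals of length $\vartheta$, and the model is $z^+=Az+Bu$. Here we assume that some $\beta_{ba}$ does not vanish identically on $X$ and that $N\vartheta\le c'$. The constants $c,c'>0$ do not depend on $\vartheta$.*

Part 1 covers nonlinear liftings of the input and time-varying linearizations about a nominal trajectory. In Part 2, some bound on $N\vartheta$ is necessary, because a shift register that stores all input samples is exact.

**Example 1.** For constant $G$, we have $[g_b,g_a^1]=-D^2f(g_a,g_b)$. Hence $\nu\ge2$, with equality if and only if $f$ has curvature within the input subspace. The system
$$\dot x_1=x_1-x_2^2,\qquad \dot x_2=x_2+u$$
from [1, Ex. 2] thus has optimal error of order $N^{-2}$. For the system
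$$\dot x_1=x_2^2,\qquad \dot x_2=x_3,\qquad \dot x_3=u$$
from [1, Ex. 4], we find $g=e_3$, $g^1=-e_2$, $g^2=2x_2e_1$, and $[g^1,g^2]=-2e_1$. The order is $N^{-4}$. The two sources of bias that [1] distinguishes by these examples therefore lead to different exponents.

**Example 2.** The unicycle has non-commuting input fields, so its order is $N^{-1}$. For the scalar equation $y^{(n)}=\sin y+u$, the fields $g^0,\dots,g^{n-1}$ are constant and $[g^{n-1},g^n]=\sin(x_1)e_n$. Hence $\nu=2n$, and the exponent in Corollary 1 cannot be lowered. The case $n=2$ is the pendulum, with order $N^{-4}$.

**Example 3.** Actuator dynamics can be added to make the input matrix constant [19]. Consider an analytic system with $\nu<\infty$, and append $\dot u=\tilde u$. The new fields are $\tilde g_a=\partial/\partial u_a$, and
$$\tilde g_a^{j+1}=-g_a^j\quad(j<\nu),\qquad \tilde g_a^{\nu+1}=-g_a^\nu-\sum_bu_b\beta_{ba}.$$
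The new index is $\nu+2$. Each layer of integrators thus gains two orders, but never makes an LTI predictor exact.

## IV. Long Prediction Horizons

The constants in Theorem 1 depend on $T$. We now describe this dependence when $X$ is forward invariant under all admissible inputs, so that $\mathcal R=X$.

Let $a(t)$ be the supremum of $\|\Phi(t,0)\|$ over all admissible trajectories from $X$. This function is submultiplicative. Hence the *maximal Lyapunov exponent* $\Lambda:=\lim_{t\to\infty}t^{-1}\log a(t)$ exists, and, for every $\delta>0$,
$$e^{\Lambda t}\le a(t)\le C_\delta e^{(\Lambda+\delta)t}. \tag{3}$$

For $\nu<\infty$, let $\mathcal J$ be the smallest linear space of vector fields that contains all $\beta_{ba}$ and is closed under brackets with $f,g_1,\dots,g_m$.

**Assumption 2.** There are a compact set $K\subset X$ and a time $t_0$ such that $x(t_0;x^0,u)\in K$ for all $x^0\in X$ and all admissible $u$. At every point of $K$, the fields in $\mathcal J$ span $\mathbb R^n$.

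Some condition of this type is needed. Appending a decoupled, uncontrolled chaotic subsystem makes $\Lambda$ positive, although its initial state can simply be stored in the lifted state.

**Theorem 2.** *Let Assumption 1 hold, let $X$ be forward invariant, and let $\nu<\infty$.*

1. *If $\Lambda<0$, then (2) holds for $T=\infty$. If $X$ is also convex, so does Proposition 2.*
2. *If $\Lambda>0$ and Assumption 2 holds, there is $\varepsilon_0>0$ with the following property. For every $\delta>0$, there is $C_\delta$ such that, for all $1\le T<\infty$ and $N\ge N_0$,*
$$\min\big\{\varepsilon_0,\ C_\delta^{-1}e^{(\Lambda-\delta)T}N^{-\nu}\big\}\le E_N(T)\le C_\delta e^{(\Lambda+\delta)T}N^{-\nu}. \tag{4}$$
*In particular, $E_N(\infty)\ge\varepsilon_0$ for all $N$, and, for every $\varepsilon\in(0,\varepsilon_0)$,*
$$\lim_{T\to\infty}\frac1T\log\min\{N:E_N(T)\le\varepsilon\}=\frac\Lambda\nu .$$

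**Example 4.** The system $\dot x=-x-x^3+u$ with $U=[-1,1]$ and $X=(-2,2)$ has $\nu=2$ and $\Lambda\le-1$. Its optimal error over all time has order $N^{-2}$.

Now consider the Duffing oscillator
$$\dot x_1=x_2,\qquad \dot x_2=x_1-x_1^3-\gamma x_2+u$$
with $\gamma>0$ and $U=[-1,1]$. The proper function
$$V=\tfrac12x_2^2+\tfrac14x_1^4-\tfrac12x_1^2+\tfrac\gamma2x_1x_2+\tfrac{\gamma^2}4x_1^2$$
satisfies $\dot V\le-1$ outside a ball. For large $r$, we may therefore take $X=\{V<r\}$ and $K=\{V\le r-1\}$.

The fields $g=e_2$ and $g^1=(-1,\gamma)$ are constant, and $[g^1,g^2]=6x_1e_2$. Hence $\nu=4$. The space $\mathcal J$ contains $[g^1,6x_1e_2]=-6e_2$ and $[f,e_2]=g^1$, so Assumption 2 holds. The saddle at the origin gives $\Lambda\ge(\sqrt{\gamma^2+4}-\gamma)/2$. For this two-dimensional system, a small fixed accuracy takes $\exp(\Lambda T/4+o(T))$ lifted states.

## V. Conclusion

With a nonlinear decoder, LTI lifted dynamics can predict a smooth control-affine system with bounded inputs and trajectories to any accuracy on a finite horizon. Unless all fields $\operatorname{ad}_f^jg_a$ commute, the convergence is only polynomial, with an exponent of at most $2n$ that can be computed before any training. Under the hypotheses of Theorem 2, the maximal Lyapunov exponent decides whether the required dimension is independent of the horizon or exponential in it.

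The predictors that attain these rates store input history, so their lifted state is not a function of the current state. Their decoders are nonlinear, so they do not in general give convex predictive control problems, and we have not counted the cost of evaluating them. The sharp constants in (2) and the precise horizon dependence for $\Lambda=0$ remain open.

## Appendix

### A. The impulse response

**Lemma 1.** *Let $\nu<\infty$, and consider an admissible trajectory that stays in $\mathcal R$ on $[0,t]$. The columns of $H(s):=\Phi(t,s)G(x(s))$ belong to $W^{\nu,\infty}$ and satisfy*
$$H_a^{(j)}=\Phi(t,s)g_a^j\quad(j<\nu),\qquad H_a^{(\nu)}=\Phi(t,s)\Big(g_a^\nu+\sum_bu_b\beta_{ba}\Big), \tag{5}$$
*with the fields evaluated at $x(s)$. If $u$ and $u+v$ are admissible and $H_\theta$ belongs to the input $u+\theta v$, then*
$$x(t;x^0,u+v)-x(t;x^0,u)=\int_0^1\!\!\int_0^tH_\theta(s)v(s)\,ds\,d\theta. \tag{6}$$

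*Proof.* For every smooth field $q$,
$$\frac d{ds}\Phi(t,s)q(x(s))=\Phi(t,s)\Big([f,q]+\sum_bu_b[g_b,q]\Big)(x(s)).$$
Induction and Definition 2 give (5). The inputs $u+\theta v$ are admissible by convexity. By variation of constants, the inner integral in (6) equals $\partial_\theta x(t;x^0,u+\theta v)$. ∎

### B. Upper bounds

We use Jackson's theorem [20, Ch. 7]. If $q\in W^{\nu,\infty}$ on an interval of length $\ell$ and $d\ge\nu$, there is a polynomial $p$ of degree less than $d$ with
$$\|q-p\|_\infty\le C_\nu(\ell/d)^\nu\|q^{(\nu)}\|_\infty.$$

**Lemma 2.** *Let $\nu<\infty$ and $\lambda>0$. Suppose that $\|\Phi(t,s)\|\le\Gamma e^{-\lambda(t-s)}$ for $0\le s\le t<T$ along all admissible trajectories from $X$. Then, for $N\ge N_0$,*
$$E_N(T,\Delta)\le C\,\Gamma\,(\min\{\Delta,1\}/N)^\nu .$$
*The constant $C$ depends only on $n,m,\nu,\lambda,U$, and bounds on $\mathcal R$ for the fields in (5).*

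*Proof.* Put $\mu:=\lambda/(\nu+1)$ and $d:=\lfloor(N-n-1)/m\rfloor$. Then $d\ge\nu$ and $d\ge cN$. We use the lifted state $z=(z_0,z_x,\zeta_1,\dots,\zeta_d)$ with $\psi(x)=(1,x,0)$ and
$$\dot z_0=-\mu z_0,\qquad\dot z_x=-\mu z_x,\qquad\dot\zeta_j=-j\mu\zeta_j+u. \tag{7}$$

From $(z_0,z_x)$, the decoder reads the time $\sigma$ elapsed in the current stage and the state $\xi$ at which the stage began. Among the admissible inputs on $[0,\sigma]$ that produce the given $\zeta$, it picks the one of least $L^2$-norm, say $\hat u$. It returns $x(\sigma;\xi,\hat u)$. Where this is undefined, it returns $0$.

Fix $t<T$. By induction over the stages, $\hat x(t)=x(t;x^0,u+v)$ for an admissible input $u+v$. On each stage $[s_0,s_1]$, with the last one cut off at $t$, we have
$$\int_{s_0}^{s_1}e^{-j\mu(s_1-s)}v(s)\,ds=0,\qquad j=1,\dots,d. \tag{8}$$

Fix $\theta$ and a stage. Substitute $y=e^{-\mu(s_1-s)}$ and put $q(y):=H_\theta(s)/y$. By (5),
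$$\|H_\theta^{(i)}(s)\|\le C\Gamma e^{-\lambda(t-s_1)}y^{\nu+1},\qquad i\le\nu.$$
The derivative $q^{(j)}$ is $y^{-1-j}$ times a fixed linear combination of the $H_\theta^{(i)}$ with $i\le j$. Hence $\|q^{(j)}\|\le C\Gamma e^{-\lambda(t-s_1)}$ for $j\le\nu$.

The variable $y$ ranges over a subinterval of $[1-\ell,1]$ with right endpoint $1$, where $\ell:=1-e^{-\mu\Delta}\le C\min\{\Delta,1\}$. Extend $q$ to $[1-\ell,1]$ by its Taylor polynomial of degree $\nu-1$ at the left endpoint. Jackson's theorem, applied entrywise, gives a matrix polynomial $p$ of degree less than $d$ with
$$\int_{s_0}^{s_1}\|H_\theta(s)-y\,p(y)\|\,ds=\frac1\mu\int\|q-p\|\,dy\le C\Gamma e^{-\lambda(t-s_1)}\,\ell\,(\ell/d)^\nu. \tag{9}$$

By (8), the term $y\,p(y)$ integrates to zero against $v$. Since $\mu\le\lambda$, the sum of $\ell e^{-\lambda(t-s_1)}$ over all stages is at most $\ell+\ell/(1-e^{-\lambda\Delta})\le2$. Inserting (9) into (6) proves the claim. ∎

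### C. Inputs that the predictor cannot see

**Lemma 3.** *Let $\nu<\infty$, $\bar\xi\in\mathcal R$, and $\bar\eta\in\mathbb R^n$ with $\bar\eta^\top\beta_{ba}(\bar\xi)\ne0$ for some $a,b$. For every sufficiently small $\tau>0$, there are a neighborhood $O$ of $(\bar\xi,\bar\eta)$ and constants $c,C,L_0$ with the following property.*

*Let $(\xi,\eta)\in O$, let $L\ge L_0$ be an integer, and define $\xi^-$ by $x(\tau;\xi^-,0)=\xi$. Then every subspace $Z\subset L^\infty([0,\tau],\mathbb R^m)$ of codimension at most $L/2$ contains an admissible $v$ such that $w:=x(\tau;\xi^-,v)-\xi$ satisfies*
$$|\eta^\top w|\ge cL^{-\nu},\qquad\|w\|\le CL^{-\nu}. \tag{10}$$

*Proof.* For small $\tau$ and $O$, all trajectories below stay in a compact neighborhood of $\bar\xi$ in $\mathcal R$.

*Step 1: a profile.* The matrix $\bar M$ with entries $\bar M_{ba}=\bar\eta^\top\beta_{ba}(\bar\xi)$ is nonzero. By Proposition 1, $\bar M^\top=(-1)^\nu\bar M$. We construct $\chi\in\mathcal C_c^\infty((0,1),\mathbb R^m)$ with zero mean such that $Q(\bar M)\ne0$, where
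$$Q(M):=\int_0^1\chi^{(\nu)}(r)^\top M\chi(r)\,dr .$$
Take a nonzero scalar $\varphi\in\mathcal C_c^\infty((0,1))$ with zero mean.

- If $\nu$ is even, choose $p$ with $p^\top\bar Mp\neq0$ and set $\chi=p\varphi$. Then $Q(\bar M)=\pm\,p^\top\bar Mp\,\|\varphi^{(\nu/2)}\|_{L^2}^2$.
- If $\nu$ is odd, choose $p,\tilde p$ with $\tilde p^\top\bar Mp\ne0$ and set $\chi=p\varphi+\tilde p\varphi'$. Then $Q(\bar M)=\pm2\,\tilde p^\top\bar Mp\,\|\varphi^{((\nu+1)/2)}\|_{L^2}^2$.

Scale $\chi$ so that $\pm\chi^{(\nu)}$ takes values in $U$.

*Step 2: an input in $Z$.* Let $h:=\tau/L$. For $\alpha\in[-1,1]^L$, put
$$V(s):=h^\nu\sum_{l=0}^{L-1}\alpha_l\,\chi(s/h-l),\qquad v:=V^{(\nu)}.$$
The input $v$ is admissible. The condition $v\in Z$ restricts $\alpha$ to a subspace of codimension at most $L/2$.

Choose an extreme point of the intersection of this subspace with the cube. At most $L/2$ of its coordinates lie in $(-1,1)$. Otherwise, these coordinates would support a nonzero vector of the subspace, along which one could move in both directions. Thus $\sum_l\alpha_l^2\ge L/2$.

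*Step 3: the displacement.* Let $x_\theta,\Phi_\theta$ belong to the input $\theta v$, and let $\bar x,\bar\Phi$ belong to the zero input. We integrate (6) by parts $\nu$ times and use (5):
$$(-1)^\nu w=\int_0^1\!\!\int_0^\tau\Phi_\theta(\tau,s)\sum_a\Big(g_a^\nu+\theta\sum_bv_b\beta_{ba}\Big)(x_\theta(s))\,V_a(s)\,ds\,d\theta. \tag{11}$$
This gives $\|w\|\le Ch^\nu$.

The pair $Y=(x_\theta,\Phi_\theta(\cdot,0))$ solves a smooth control-affine system with bounded velocity. Since $v$ has zero mean on each cell $[lh,(l+1)h]$, its primitive is $O(h)$. Integration by parts therefore shows $\int_0^sv_b\,q(Y)\,d\sigma=O(h)$ for every smooth $q$. By Gronwall's lemma, $x_\theta-\bar x$ and $\Phi_\theta-\bar\Phi$ are $O(h)$, uniformly in $\theta$, $\alpha$, and $\xi$.

In (11), replace $x_\theta,\Phi_\theta$ by $\bar x,\bar\Phi$ and freeze them at the left endpoint of each cell. This costs $O(h^{\nu+1})$. The terms with $g_a^\nu$ then vanish, because $\chi$ has zero mean. With $M(s)_{ba}:=\eta^\top\bar\Phi(\tau,s)\beta_{ba}(\bar x(s))$, we obtain
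$$(-1)^\nu\eta^\top w=\tfrac12h^{\nu+1}\sum_l\alpha_l^2\,Q(M(lh))+O(h^{\nu+1}).$$
For small $\tau$ and $O$, we have $Q(M(s))/Q(\bar M)\ge1/2$ on $[0,\tau]$. Hence
$$|\eta^\top w|\ge h^\nu\big(\tau|Q(\bar M)|/8-O(h)\big),$$
which proves (10) for large $L$. ∎

### D. Proof of Theorem 1

For $T<\infty$, the matrices $\Phi(t,s)$ are uniformly bounded. Lemma 2 therefore applies with $\lambda=\nu+1$ and gives the upper bound. Here $\mu=1$, so (7) does not depend on the vector fields. Lemmas 1 and 2 use only that $[g_b,g_a^j]=0$ for $j<\nu-1$. If $\nu=\infty$, they thus apply with any $k$ in place of $\nu$.

For the lower bound, choose $\xi\in\mathcal R$ and $\eta$ with $\eta^\top\beta_{ba}(\xi)\ne0$ for some $a,b$. There are $t_1<T$ and an admissible $\bar u$ such that the open set $x(t_1;X,\bar u)$ contains $\xi$. Take $\tau\le1$ in Lemma 3 so small that $t_1+\tau<T$ and that this set also contains $\xi^-$. Then some $x^0\in X$ is steered to $\xi^-$ by $\bar u$ at time $t_1$.

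Fix a predictor. The window $[t_1,t_1+\tau]$ meets at most $\tau/\Delta+2$ stages. Let $Z$ consist of the inputs $v$ on the window for which $\int e^{-As}Bv(s)\,ds$ vanishes over the intersection with each stage. Its codimension is at most $3N/\min\{\Delta,1\}$. Apply Lemma 3 with the least integer $L\ge\max\{L_0,\,6N/\min\{\Delta,1\}\}$.

Continue $\bar u$ on the window either by $0$ or by $v$. By induction over the stages, both inputs give the same lifted state at each reset and at time $t_1+\tau$. The predictions coincide, while the true states are at least $cL^{-\nu}$ apart. One of the two errors is at least half this distance. ∎

### E. Proof of Proposition 2

We use (7) with $\Delta=\infty$, after a linear change of $\zeta$ that orthonormalizes the functions $e^{-j\mu\sigma}$, $j\le d$, in $L^2(0,\infty)$. The Gramian of the $\zeta$-block is then the identity. Unused states obey $\dot z_i=-z_i$.

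Consider two triples $(t,x^0,u)$ and $(t',x'^0,u')$ with $t\le t'<T$. Let $x,x'$ be their final states and $z,z'$ their final lifted states. We claim that
$$\|x-x'\|\le Cd^{-\nu}+C\|z-z'\|. \tag{12}$$
Put $\xi:=x(t'-t;x'^0,u')$ and $\tilde u:=u'(\cdot+t'-t)$, so that $x'=x(t;\xi,\tilde u)$.

First, we compare $x$ with $x(t;x^0,\tilde u)$ through (6) and (9), where now $\ell=1$. The polynomial $p$ is bounded on $[0,1]$ independently of $d$. Hence $P(\sigma):=e^{-\mu\sigma}p(e^{-\mu\sigma})$ satisfies $\|P(\sigma)\|\le Ce^{-\mu\sigma}$ for all $\sigma\ge0$. Up to an error $Cd^{-\nu}$, the inner integral in (6) equals
$$\left[\int_0^{t'}\!P(\sigma)u'(t'-\sigma)\,d\sigma-\int_0^t\!P(\sigma)u(t-\sigma)\,d\sigma\right]-\int_t^{t'}\!P(\sigma)u'(t'-\sigma)\,d\sigma .$$
By orthonormality, the bracket has norm at most $C\|P\|_{L^2}\|\zeta-\zeta'\|\le C\|\zeta-\zeta'\|$. The last integral has norm at most $C(e^{-\mu t}-e^{-\mu t'})=C|z_0-z_0'|$.

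Second, Gronwall's lemma and $T<\infty$ give
$$\|x(t;x^0,\tilde u)-x(t;\xi,\tilde u)\|\le Ce^{-\mu t}\|x^0-\xi\|. \tag{13}$$
We have $\|x^0-\xi\|\le\|x^0-x'^0\|+C\min\{1,t'-t\}$. Moreover,
$$e^{-\mu t}\min\{1,t'-t\}\le C|z_0-z_0'|,\qquad e^{-\mu t}\|x^0-x'^0\|\le\|z_x-z_x'\|+C|z_0-z_0'|.$$
This proves (12).

Following McShane [21], define $\pi_i(z):=\inf(x_i'+C\|z-z'\|)$, where the infimum is over all triples and $C$ is the constant in (12). Each $\pi_i$ is $C$-Lipschitz. By (12), every triple satisfies $x_i-Cd^{-\nu}\le\pi_i(z)\le x_i$. ∎

### F. Proof of Proposition 3

1) Use the initial state and the window from Appendix D. At the end of the window, the lifted state is a fixed vector plus $\int\kappa(s,u(s))\,ds$ for a bounded $\mathbb R^N$-valued function $\kappa$. Choose a simplex in $U$ with $0$ in its interior. Let $p_0,\dots,p_m$ be its vertices and $\omega_0,\dots,\omega_m$ its barycentric coordinates. The map
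$$I(v):=\int\sum_i\omega_i(v(s))\,\kappa(s,p_i)\,ds$$
is affine. Lemma 3, with $U$ replaced by the simplex, gives $v$ with $I(v)=I(0)$ and displacement at least $cN^{-\nu}$.

We now use Lyapunov's convexity theorem in the following form [22]. Given integrable vector functions $k_i$ on an interval and measurable convex weights $\omega_i$, there is a measurable partition $(S_i)$ with $\sum_i\int_{S_i}k_i=\sum_i\int\omega_ik_i$. Apply it to $k_i=(\kappa(\cdot,p_i),p_i)$ on each cell of a grid.

This replaces $v$ by a vertex-valued input $u$ with the same cell integrals and with $\int\kappa(s,u(s))\,ds=I(v)$. Do the same for the zero input. The two new inputs give the same lifted state. As the mesh tends to zero, their endpoints converge to those of $v$ and $0$, by the Gronwall argument in Lemma 3. The bound follows.

2) Apart from $Q(\bar M)\neq0$ and the scaling, Lemma 3 needs only that $\chi\in W^{\nu,\infty}(\mathbb R)$ has support in $[0,1]$ and zero mean. This means that $\chi^{(\nu)}$ is orthogonal on $[0,1]$ to the polynomials of degree at most $\nu$. Step functions on uniform grids are dense in this subspace of $L^2$, which is closed and has finite codimension. Also, $Q(\bar M)$ depends continuously on $\chi^{(\nu)}\in L^2$. We may thus take $\chi^{(\nu)}$ constant on each of $k$ equal subintervals, for some fixed $k$.

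The estimates of Lemma 3 are uniform over window lengths in $[\tau/2,\tau]$. Choose $\xi\in X$, $t_1=0$, and an integer $L$ with $\max\{L_0,2N\}\le L\le CN$. Let $h$ be the largest multiple of $k\vartheta$ not exceeding $\tau/L$. If $N\vartheta$ is small enough, then $Lh\in[\tau/2,\tau]$. The test inputs are now constant on sampling intervals, and invisibility at time $Lh$ imposes $N$ linear constraints on $\alpha$. We conclude as in Appendix D. ∎

### G. Proof of Theorem 2

1) By (3), Lemma 2 applies with $\lambda=|\Lambda|/2$ and $T=\infty$. The lower bound follows from Theorem 1 on any finite horizon. In Appendix E, finiteness of $T$ was otherwise used only for (13). For convex $X$, this estimate follows by integrating (3) along the segment from $x^0$ to $\xi$.

2) For $0\le s\le t<T$, (3) gives $\|\Phi(t,s)\|\le C_\delta e^{(\Lambda+2\delta)T}e^{-\delta(t-s)}$. Lemma 2 with $\lambda=\delta$ yields the upper bound in (4), after renaming $\delta$.

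For the lower bound, fix a predictor of dimension $N$. We create an invisible displacement and let the dynamics amplify it. The constants below do not depend on $T$.

*Step 1: displacements in every direction.* We claim that there are $c_1,C_1,L_1$ with the following property. Let $\xi\in K$, $\|\eta\|=1$, and let $L\ge\max\{L_1,2N\}$ be an integer. Then there are $x^0\in X$, $\sigma<1$, and two admissible inputs on $[0,\sigma]$ that give the same lifted state and steer $x^0$ to $\xi$ and $\xi+w$, respectively, where
$$|\eta^\top w|\ge c_1L^{-\nu},\qquad\|w\|\le C_1L^{-\nu}. \tag{14}$$
By compactness, it suffices to prove this for $(\xi,\eta)$ near a fixed pair $(\bar\xi,\bar\eta)$.

The fields $f+Gu$ with $u\in U$ span the same linear space as $f,g_1,\dots,g_m$. By Assumption 2, there are $k\ge0$, fields $F_1,\dots,F_k$ of this form, and $\beta=\beta_{ba}$ with
$$\bar\eta^\top(\operatorname{ad}_{F_1}\cdots\operatorname{ad}_{F_k}\beta)(\bar\xi)\ne0 .$$
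Let $S:=e^{s_1F_1}\circ\dots\circ e^{s_kF_k}$ be the composition of their flows. Up to sign, the number above is the mixed derivative $\partial_{s_1}\cdots\partial_{s_k}$ at $s=0$ of
$$\bar\eta^\top DS(S^{-1}\bar\xi)\,\beta(S^{-1}\bar\xi).$$
This function is therefore nonzero for some arbitrarily small $s_i\ge0$. Fix such values with $\sum_is_i<1/2$ and $S^{-1}\bar\xi\in X$.

Apply Lemma 3 at the pair $(S^{-1}\bar\xi,\ DS(S^{-1}\bar\xi)^\top\bar\eta)$. Take $\tau<1/2$ and $O$ so small that the starting points lie in $X$, and let $Z$ be the kernel of $v\mapsto\int_0^\tau e^{-As}Bv(s)\,ds$. Follow both inputs $0$ and $v$ by the piecewise constant input that realizes $S$. This maps the displacement $w'$ of Lemma 3 to $DS\,w'+O(L^{-2\nu})$, which gives (14) for large $L$.

*Step 2: an expanding trajectory.* Take a trajectory with $\|\Phi(t_0+T-1,0)\|\ge a(t_0+T-1)/2$ and discard its first $t_0$ time units. By (3), we obtain $\xi\in K$ and an input $u^*$ such that $J(s):=\Phi(s,0)$, along the trajectory from $\xi$, satisfies $\|J(T-1)\|\ge ce^{\Lambda T}$.

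Put $\lambda_1:=3\Lambda/4$. In the spirit of Pliss [23], let $t\in[0,T-1]$ maximize $e^{-\lambda_1s}\|J(s)\|$, and set $\Theta:=\|J(t)\|$. Then
$$\|J(s)\|\le\Theta e^{-\lambda_1(t-s)}\quad(0\le s\le t),\qquad\Theta\ge1. \tag{15}$$
Comparison with $s=T-1$, together with (3), gives
$$ce^{\Lambda t+\Lambda(T-t)/4}\le\Theta\le C_\delta e^{(\Lambda+\delta)t}.$$
Hence $\Lambda(T-t)\le4\delta T+C'_\delta$, and so
$$\Theta\ge c_\delta e^{(\Lambda-4\delta)T}. \tag{16}$$

*Step 3: amplification.* Let $\eta$ be a leading right singular vector of $J(t)$, and take $w$ from Step 1. Put
$$w(s):=x(s;\xi+w,u^*)-x(s;\xi,u^*),\qquad\rho:=\Theta\|w\|.$$
Both trajectories stay in the bounded set $X$. Taylor's theorem, variation of constants, and (3) with $\delta=\Lambda/4$ yield
$$\|w(s)-J(s)w\|\le C\int_0^se^{5\Lambda(s-r)/4}\|w(r)\|^2\,dr.$$
Let $s\le t$, and suppose that $\|w(r)\|\le2\rho e^{-\lambda_1(t-r)}$ on $[0,s]$. Since $2\lambda_1>5\Lambda/4$, the right-hand side is then at most $C_*\rho^2e^{-\lambda_1(t-s)}$ for a constant $C_*$. If $C_*\rho<1$, then (15) and continuity show that the supposed bound holds on all of $[0,t]$. In that case, (14) gives
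$$\|w(t)\|\ge\Theta|\eta^\top w|-C_*\rho^2\ge c_1\Theta L^{-\nu}-C_*C_1^2(\Theta L^{-\nu})^2 .$$

Fix $\rho_0>0$ with $\rho_0\le L_1^{-\nu}$, $C_*C_1\rho_0<1$, and $C_*C_1^2\rho_0\le c_1/2$. Let $L$ be the least integer with $L\ge\max\{2N,(\Theta/\rho_0)^{1/\nu}\}$. Then $L\ge L_1$ and $\Theta L^{-\nu}\le\rho_0$. Therefore $C_*\rho<1$ and
$$\|w(t)\|\ge\tfrac12c_1\Theta L^{-\nu}\ge c\min\{\rho_0,\Theta N^{-\nu}\}.$$

The two inputs of Step 1, each followed by $u^*$, give the same prediction at time $\sigma+t<T$. One of the errors is at least $\|w(t)\|/2$. Since $c$ and $\rho_0$ do not depend on $\delta$, (16) yields the lower bound in (4), after renaming $\delta$. The last two assertions follow from (4) by letting $T\to\infty$ and then $\delta\to0$. ∎
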